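\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{url}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Xin}{\mathcal{X}_{in}}
\newcommand{\Xs}{\mathcal{X}_{s}}
\newcommand{\Rtube}{\mathcal{R}^{\mathrm{tube}}}
\newcommand{\Reps}{\mathcal{R}_{\varepsilon}}
\newcommand{\Oeps}{\Omega_{\varepsilon}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{The Gap between Neural ODE and ResNet:\\ A Nearest-Point Proof of the Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Nearest-Point Proof of the Error Bound}
\institute{}
\maketitle

\begin{abstract}
A neural ordinary differential equation (neural ODE) and a one-block residual network (ResNet) built on the same function $f$ have related but different outputs. Sayed, Meyer and Ghazel state that their difference lies in any set enclosing the values of $\frac12f'f$ on the reachable tube. We prove this bound for every convex enclosure in a few lines, from the sign of the second derivative of one scalar function. The proof uses no Taylor theorem, no integral and no separation theorem. Convexity is absent from the original statement but cannot be dropped: a network with two hidden neurons refutes the statement for a union of two boxes. We determine exactly which closed enclosures are valid for all $C^1$ vector fields, and show that the resulting safety tests are sound when either the enclosure or the safe set is convex.

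\keywords{Neural ODE, ResNet, Error bound, Convexity, Safety verification}
\end{abstract}

\section{Introduction}
\label{sec:intro}

A residual block~\cite{he} performs one Euler step of a neural ODE~\cite{chen}. If the error of this step is confined to a known set, a safety certificate for one model can be turned into a certificate for the other. Sayed, Meyer and Ghazel~\cite{smg} base a verification method on this observation. Their main result~\cite[Theorem~1]{smg} is that the error belongs to any over-approximation $\Oeps$ of the image of the reachable tube under $\frac12f'f$, where $f$ is the vector field.

Their argument applies the Lagrange form of Taylor's theorem to a trajectory. That form holds for real-valued functions, but the coordinates of a trajectory need not share an intermediate time. As a result, \emph{the theorem is false if it is read as allowing arbitrary over-approximations}, and no proof can cover that reading. It is true for convex ones, which include the boxes of interval arithmetic, the zonotopes of affine arithmetic, and the interval hull used in the experiments of~\cite{smg}.

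This paper makes the following contributions.
\begin{itemize}
\item[$\bullet$] We give a short direct proof of the bound for every convex $\Oeps$, with the same constant and the same assumptions on $f$ and on the inputs as in~\cite{smg}. For any other $\Oeps$, the proof places the error in its convex hull.
\item[$\bullet$] We show that this loses nothing that could be kept. A closed set is a valid enclosure for all $C^1$ vector fields exactly when its path components are convex, and a small $\tanh$ network violates the unrestricted statement.
\item[$\bullet$] We deduce the soundness of both verification algorithms of~\cite{smg} when either $\Oeps$ or the safe set is convex.
\end{itemize}

\paragraph{Related work.}
Bounds in norm on the distance between the two models follow from the classical analysis of Euler's method; see Sander, Ablin and Peyr\'e~\cite{sander} and Kuehn, Kuntz and W\"ohrer~\cite{kuehn}. The role of convex hulls in vector-valued mean value theorems is also classical~\cite{mcleod,hu}. The closest work is Immler's verified ODE solver~\cite{immler,afp}, which encloses the error of an Euler step in a convex set by means of an integral remainder. The convex form of the bound is therefore not new, and what we offer is a more economical proof of it.

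The ingredients of that proof are borrowed. Subtracting a polynomial from the trajectory is the device behind the textbook proof of Taylor's theorem~\cite[Theorem~5.15]{rudin}. Pairing a curve with a vector so as to obtain the squared norm of that vector comes from the proof of the mean value inequality~\cite[Theorem~5.19]{rudin}. The obtuse-angle property of nearest points is the standard route to separation theorems. We combine the three in a single function, after which none of those theorems is needed.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes the models and the two problems. Section~\ref{sec:approach} proves the error bound, examines the convexity hypothesis, and derives the safety tests. The proof of the bound is complete at Theorem~\ref{thm:error} and uses nothing that follows it. Section~\ref{sec:example} works out the counterexample, and Section~\ref{sec:conclusion} concludes.

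\section{Preliminaries}
\label{sec:prelim}

\subsection{Neural ODE and ResNet models}

Let $f:\R^n\to\R^n$ be continuously differentiable, with Jacobian $f'$, and let $\Xin\subseteq\R^n$ be any set of inputs. The neural ODE is
\begin{equation}
\dot x(t)=f(x(t)),\qquad x(0)=u.
\label{eq:ode}
\end{equation}
As in~\cite{smg}, its solution $x(t)=\Phi(t,u)$ is assumed to exist on $[0,1]$ for every $u\in\Xin$. The output of the neural ODE is $\Phi(1,u)$, and that of the ResNet is $u+f(u)$. Put
\[
g(z)=\tfrac12 f'(z)f(z).
\]
This function is continuous, and the chain rule applied to~\eqref{eq:ode} gives
\begin{equation}
\ddot x(t)=2g(x(t)).
\label{eq:acc}
\end{equation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\conv$ for the convex hull.

\subsection{Problem definition}

The error, the error set and the reachable tube are
\begin{align*}
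\varepsilon(u)&=\Phi(1,u)-u-f(u),\\
\Reps&=\{\varepsilon(u)\mid u\in\Xin\},\\
\Rtube&=\{\Phi(t,u)\mid t\in[0,1],\ u\in\Xin\}.
\end{align*}
Both problems below come from~\cite{smg}.

\begin{problem}[Error bounding]
\label{pb:error}
Find a set containing $\Reps$.
\end{problem}

\begin{problem}[Verification proxy]
\label{pb:proxy}
Given a safe set $\Xs\subseteq\R^n$, certify that all outputs of one model on $\Xin$ lie in $\Xs$, from an error bound and an enclosure of the outputs of the other model.
\end{problem}

\section{Proposed approach}
\label{sec:approach}

\subsection{Error of a single input}

To show that the error lies in a convex set, we show that it equals its nearest point in that set.

\begin{proposition}
\label{prop:main}
Let $u\in\Xin$ and $x(t)=\Phi(t,u)$. If a closed convex set $K$ contains $g(x(t))$ for all $t\in[0,1]$, then $\varepsilon(u)\in K$.
\end{proposition}

\begin{proof}
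Let $e=\varepsilon(u)$, and let $p$ be a point of $K$ nearest to $e$. For $q\in K$, the function $s\mapsto\|e-p-s(q-p)\|^2$ is minimal on $[0,1]$ at $s=0$, by convexity of $K$. Its derivative there is nonnegative, that is, $\langle e-p,q-p\rangle\le0$. Now set
\[
\varphi(t)=\big\langle e-p,\ x(t)-u-tf(u)-t^2p\big\rangle .
\]
Then $\varphi(0)=\dot\varphi(0)=0$, and by~\eqref{eq:acc},
\[
\ddot\varphi(t)=2\big\langle e-p,\ g(x(t))-p\big\rangle\le0 .
\]
Hence $\dot\varphi\le0$ on $[0,1]$, and so $\varphi(1)\le0$. But $\varphi(1)=\|e-p\|^2$. Thus $e=p\in K$.
\qed
\end{proof}

\subsection{Bounding the error set}

The procedure of~\cite{smg} first computes a set $\Omega^{\mathrm{tube}}\supseteq\Rtube$, and then a set $\Oeps\supseteq g(\Omega^{\mathrm{tube}})$. All we need from these two steps is
\begin{equation}
g(\Rtube)\subseteq\Oeps .
\label{eq:cover}
\end{equation}
If $\Oeps$ is closed and convex, Proposition~\ref{prop:main} with $K=\Oeps$ already gives $\Reps\subseteq\Oeps$. In general, take for $K$ the convex hull of the compact arc $\{g(\Phi(t,u))\mid t\in[0,1]\}$. It is contained in $\conv\Oeps$, and it is closed because the convex hull of a compact subset of $\R^n$ is compact~\cite[Theorem~17.2]{rock}. This solves Problem~\ref{pb:error} and proves the following.

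\begin{theorem}[Error bound]
\label{thm:error}
Every set $\Oeps$ satisfying~\eqref{eq:cover} satisfies $\Reps\subseteq\conv\Oeps$. In particular, if $\Oeps$ is convex, then
\[
\{\Phi(1,u)-(u+f(u))\mid u\in\Xin\}\subseteq\Oeps .
\]
\end{theorem}

We know of two other correct routes to Proposition~\ref{prop:main}. The first, in the manner of~\cite{immler,afp}, establishes Taylor's formula with a vector-valued integral remainder. It then needs a lemma saying that weighted integral means stay in closed convex sets, which is proved by a limit of Riemann sums or by separation. The second repairs the argument of~\cite{smg}: it applies the scalar Lagrange theorem to $\langle c,x(t)\rangle$ for every direction $c$, and concludes by a separation theorem. For a box, the coordinate directions suffice and separation is not needed.

Both routes are short once their tools are granted, so the saving lies in the tools. The proof above never represents the error as a remainder. Besides the rules of differentiation, it uses only that a nonempty closed set has a nearest point and that a function with nonpositive derivative does not increase.

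\subsection{The role of convexity}

One slight relaxation is available, since a continuous arc cannot leave a path component. For closed sets it is the only one.

\begin{proposition}
\label{prop:sharp}
For a closed set $\Omega\subseteq\R^n$, the following are equivalent.
\begin{enumerate}
\item[(a)] For all $f$ and $\Xin$ as in Section~\ref{sec:prelim}, $g(\Rtube)\subseteq\Omega$ implies $\Reps\subseteq\Omega$.
\item[(b)] Every path component of $\Omega$ is convex.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume (b), and suppose $g(\Rtube)\subseteq\Omega$. For $u\in\Xin$, the arc $t\mapsto g(\Phi(t,u))$ lies in one path component. Theorem~\ref{thm:error}, applied to that component and the input set $\{u\}$, gives $\varepsilon(u)\in\Omega$.

Assume (a). We first realize an arbitrary continuous path $\gamma:[0,1]\to\Omega$ as such an arc. Extend $\gamma$ to a continuous map $\R\to\R^n$ with compact support. Choose $v\in\R^n$ with $v_1\ge1+2\int_\R|\gamma_1|$, and set
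\[
x(t)=tv+2\int_0^t(t-s)\gamma(s)\,ds .
\]
Then $\ddot x=2\gamma$ and $\dot x_1\ge1$, so $x_1:\R\to\R$ has a $C^1$ inverse $\theta$. The field $f(z)=\dot x(\theta(z_1))$ is bounded and $C^1$, and $f(x(t))=\dot x(t)$. Thus $x(t)=\Phi(t,0)$, and $g(x(t))=\gamma(t)$ by~\eqref{eq:acc}. Applying (a) with $\Xin=\{0\}$ gives
\begin{equation}
\varepsilon(0)=x(1)-v=\int_0^1 2(1-s)\gamma(s)\,ds\in\Omega .
\label{eq:mean}
\end{equation}

Now let $a$ and $b$ be joined by a path in $\Omega$, and let $0<\tau<1$. For large $k$, let $\gamma_k$ equal $a$ on $[0,\tau]$, follow that path on $[\tau,\tau+1/k]$, and equal $b$ afterwards. The $\gamma_k$ are uniformly bounded, so the corresponding points~\eqref{eq:mean} converge to $(1-\lambda)a+\lambda b$ with $\lambda=(1-\tau)^2$. Since $\Omega$ is closed, it contains the segment from $a$ to $b$. This segment lies in the path component of $a$, which proves (b).
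\qed
\end{proof}

The implication from (b) to (a) does not use closedness. In particular, the unrestricted statement of~\cite{smg} is true for $n=1$, where path components are intervals. The fields constructed above are general $C^1$ fields; Section~\ref{sec:example} shows that the failure also occurs for a finite network.

\subsection{Verification proxy}

Let $\Omega_{\mathrm{ResNet}}$ and $\Omega_{\mathrm{ODE}}$ contain the outputs of the two models on $\Xin$. With $+$ denoting the Minkowski sum, Algorithms~1 and~2 of~\cite{smg} return \textbf{Safe} when, respectively,
\begin{align}
\Omega_{\mathrm{ResNet}}+\Oeps&\subseteq\Xs, \label{eq:test1}\\
\Omega_{\mathrm{ODE}}+(-\Oeps)&\subseteq\Xs. \label{eq:test2}
\end{align}
The next result is the corrected form of~\cite[Theorem~2]{smg}, and it solves Problem~\ref{pb:proxy}.

\begin{theorem}[Soundness]
\label{thm:sound}
Assume~\eqref{eq:cover}, and let at least one of $\Oeps$ and $\Xs$ be convex. Then~\eqref{eq:test1} implies $\Phi(1,u)\in\Xs$ for all $u\in\Xin$, and~\eqref{eq:test2} implies $u+f(u)\in\Xs$ for all $u\in\Xin$.
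\end{theorem}

\begin{proof}
Fix $u\in\Xin$. Put $D=\{y-u-f(u)\mid y\in\Xs\}$ in the first case, and $D=\{\Phi(1,u)-y\mid y\in\Xs\}$ in the second. In either case the test gives $\Oeps\subseteq D$. One of these two sets is convex, so $\conv\Oeps\subseteq D$. Theorem~\ref{thm:error} yields $\varepsilon(u)\in D$, which is the claim.
\qed
\end{proof}

\section{Numerical illustration}
\label{sec:example}

\subsection{System description}

Take $n=3$, $\Xin=\{0\}$, and the network with two hidden neurons
\[
f(z)=(1,\ \tanh z_1,\ \tanh 2z_1).
\]
The ResNet output is $(1,0,0)$, and $\Phi(t,0)=(t,\ \ln\cosh t,\ \frac12\ln\cosh2t)$. Therefore
\[
\varepsilon(0)=\big(0,\ \ln\cosh1,\ \tfrac12\ln\cosh2\big)=(0,\ 0.433\ldots,\ 0.662\ldots).
\]

\subsection{Computing the error bound}

Here $g(z)=(0,\ \frac12\sech^2z_1,\ \sech^22z_1)$. Its last two coordinates are positive and decrease with $|z_1|$. They equal $(0.5,\,1)$ at $z_1=0$, and $(0.443\ldots,\,0.634\ldots)$ at $|z_1|=0.35$. Splitting at $|z_1|=0.35$, we find that $g(\R^3)\subseteq B_1\cup B_2$, where
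\[
B_1=\{0\}\times[0.44,0.5]\times[0.63,1],\qquad
B_2=\{0\}\times[0,0.45]\times[0,0.64].
\]
So $\Oeps=B_1\cup B_2$ is a legitimate result of the two-step procedure, whichever tube enclosure is chosen. Yet $\varepsilon(0)\notin B_1$ because of its second coordinate, and $\varepsilon(0)\notin B_2$ because of its third.

This refutes the unrestricted reading of~\cite[Theorem~1]{smg}. It also shows that a union of enclosures over separate time ranges, as formed in~\cite[Section~4.2]{smg}, need not contain the error before a hull is taken.

\subsection{Consequences for safety verification}

Let $\Xs=\{y\mid y_2\ge0.44\text{ or }y_3\le0.64\}$, $\Omega_{\mathrm{ResNet}}=\{(1,0,0)\}$ and $\Oeps=B_1\cup B_2$. Test~\eqref{eq:test1} succeeds, although $\Phi(1,0)=(1,\ 0.433\ldots,\ 0.662\ldots)$ is unsafe. The convexity hypothesis of Theorem~\ref{thm:sound} thus cannot be omitted.

The fixed-point attractor experiment of~\cite{smg} is not affected. It passes to an interval hull and its safe set is convex, and either fact is enough for Theorem~\ref{thm:sound} to apply to the enclosures computed there.

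\section{Conclusion}
\label{sec:conclusion}

The set-based bound between a neural ODE and its ResNet follows from choosing a nearest point and differentiating one scalar function twice. It holds for all convex enclosures and fails for some non-convex ones. A tool that returns a non-convex set, such as a union of zonotopes or the range of a Taylor model, can still be used, provided that its output is replaced by a convex superset or the safe set is convex.

\begin{thebibliography}{12}

\bibitem{chen}
Chen, R.T.Q., Rubanova, Y., Bettencourt, J., Duvenaud, D.: Neural ordinary differential equations. In: Advances in Neural Information Processing Systems 31 (2018)

\bibitem{he}
He, K., Zhang, X., Ren, S., Sun, J.: Deep residual learning for image recognition. In: CVPR, pp. 770--778 (2016)

\bibitem{hu}
Hiriart-Urruty, J.-B.: Mean value theorems and convexity: an example of cross-fertilization of two mathematical items. Elem. Math. \textbf{75}(2), 69--79 (2020)

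\bibitem{immler}
Immler, F.: Formally verified computation of enclosures of solutions of ordinary differential equations. In: NASA Formal Methods. LNCS, vol. 8430, pp. 113--127. Springer (2014)

\bibitem{afp}
Immler, F., H\"olzl, J.: Ordinary differential equations. Archive of Formal Proofs, session HOL-ODE-Numerics, theory \texttt{Runge\_Kutta}. \url{https://www.isa-afp.org}

\bibitem{kuehn}
Kuehn, C., Kuntz, S.-V., W\"ohrer, T.: Universal approximation constraints of narrow ResNets: the tunnel effect. arXiv:2603.28591 (2026)

\bibitem{mcleod}
McLeod, R.M.: Mean value theorems for vector valued functions. Proc. Edinburgh Math. Soc. \textbf{14}, 197--209 (1965)

\bibitem{rock}
Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)

\bibitem{rudin}
Rudin, W.: Principles of Mathematical Analysis, 3rd edn. McGraw-Hill (1976)

\bibitem{sander}
Sander, M.E., Ablin, P., Peyr\'e, G.: Do residual neural networks discretize neural ordinary differential equations? In: Advances in Neural Information Processing Systems 35 (2022). arXiv:2205.14612

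\bibitem{smg}
Sayed, A.S., Meyer, P.-J., Ghazel, M.: Bridging neural ODE and ResNet: a formal error bound for safety verification. arXiv:2506.03227 (2025)

\end{thebibliography}
\end{document}
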